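# Data Sharing with Undersampled Groups: A Sharp Threshold for the Common Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the data sharing model, the coefficient vector of each of $G$ linear regressions is a common parameter plus a structured individual parameter. Known guarantees for the convex data shared estimator require every group to be large enough for its own individual parameter. We ask what a smaller group contributes to the common parameter. For noiseless Gaussian designs and individual parameters with random signs and positions, a group of $n_g$ samples is worth $\mathbb E(n_g-V_g)_+$ samples, where $V_g$ is the intrinsic volume variable of its error cone. Exact recovery of the common parameter has a sharp threshold where these contributions add up to the statistical dimension of its own cone. The individual constraints may be arbitrary convex functions, and the common parameter may be dense. For $s$-sparse groups that have a fraction $a<1$ of the samples they need, the threshold for a dense common parameter in $\mathbb R^p$ is $p\,(p/s)^{s(1-a+a\log a+o(1))}$ groups, although almost no individual parameter is then recovered.

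## I. Introduction

Convex recovery of one structured vector from Gaussian samples has a sharp phase transition, located at the statistical dimension of its error cone [3]. Many data sets, however, consist of related groups, such as patients with different subtypes of a disease. The *data sharing* (DS) model [1], [2] gives each group a common and an individual parameter. Without noise, it reads

$$y_g=X_g(\beta_0^*+\beta_g^*),\qquad X_g\in\mathbb R^{n_g\times p},\quad g\in[G].$$

Given convex functions $f_g$ that encode structure, Asiaee, Oymak, Coombes and Banerjee [1] proposed the estimator

$$\hat\beta\in\arg\min_{\beta_0,\dots,\beta_G}\sum_{g=1}^G\|y_g-X_g(\beta_0+\beta_g)\|^2\quad\text{s.t. } f_g(\beta_g)\le f_g(\beta_g^*),\ \ 0\le g\le G.\tag{1}$$

Their central message is that $\beta_0^*$ benefits from all $n=\sum_g n_g$ samples. Their analysis has two requirements. Each $n_g$ must exceed the sample complexity of $\beta_g^*$, and the error cones must satisfy an incoherence condition called DASHIN.

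This leaves a basic question: *how much is a group worth to the common parameter, particularly if it is too small to determine its own parameter?* One might expect such a group to be worthless, since with high probability its individual parameter can absorb a small change of $\beta_0^*$ in any direction. We show that the rare exceptions accumulate at a precise rate. Our result also explains an observation in [1], where simulations recover a dense $\beta_0^*$ although DASHIN fails.

### A. Related Work

Distributed compressed sensing studies the same model with sparse individual parameters, and gives measurement bounds for recovering the whole ensemble of signals [6], [7]. Recent work on multi-task regression with sparse heterogeneity gives error rates and sample sizes up to constants or logarithms [8]–[10]. We know of no earlier sharp threshold for the common parameter when the groups are below their own sample complexity.

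The closest tools come from conic integral geometry [3]–[5]. If the individual cones were rotated by independent Haar orthogonal matrices, our threshold would follow by iterating the kinematic formula, as McCoy and Tropp do for demixing [5]. That case suggests the answer, and we claim no novelty for it. It would, however, make each group sparse in its own random basis. Random supports and signs provide only a finite symmetry group, to which the kinematic formula does not apply.

The universality theorems of [11] concern matrices with independent entries, whereas (1) uses each block $X_g$ twice. The Gaussian min-max theorem of [12] allows such blocks, but loses a factor $2^G$ in probability. This is a serious loss when only a vanishing fraction of the groups is informative.

Our proofs borrow several ideas: leave-one-out analysis [13], the closeness of $\langle h,F(h)\rangle$ to $\operatorname{div}F(h)$ for Gaussian $h$ [14], decomposition over the faces of a polyhedron [15], zero biasing [16], and the small ball method [17], which [1] also uses.

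### B. Notation and Preliminaries

A Gaussian vector or matrix has i.i.d. $N(0,1)$ entries. The vectors $b,h$ and the scalar $Z$ are Gaussian. We write $\|\cdot\|$ for the Euclidean or operator norm, $\Pi_{\mathcal P}$ for projection onto $\mathcal P$, and $\mathcal C^\circ$ for the polar cone. The positive constants $C,c$, and those in $O(\cdot)$, are absolute and may change between lines. Standard concentration and comparison inequalities can be found in [18].

**Intrinsic volumes.** For a polyhedral cone $\mathcal C$, let $V_{\mathcal C}$ be the dimension of the face whose relative interior contains $\Pi_{\mathcal C}h$. Its law extends by continuity to all closed convex cones [4]. The *statistical dimension* is
$$d(\mathcal C)=\mathbb EV_{\mathcal C}=\mathbb E\|\Pi_{\mathcal C}h\|^2.$$
For a cone that is not closed, $\Pi$, $V$ and $d$ refer to its closure. Every convex cone contains an increasing sequence of polyhedral cones with dense union. Along this sequence, the projections and the laws of $V$ converge.

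We use two known facts about a closed convex cone. First, for $x>0$ [4, Prop. 4.6 and Thm. 4.8],
$$\mathbb E\,x^{V_{\mathcal C}}=\mathbb E\exp\left(-\tfrac12(x^{-2}-1)\|\Pi_{\mathcal C}h\|^2\right)\le\exp\left(\tfrac12(x^2-1)d(\mathcal C)\right).\tag{2}$$
Second, for a Gaussian $m\times p$ matrix $X$, the Crofton formula [3] gives
$$\mathbb P(\mathcal C\cap\ker X\ne\{0\})\le2\mathbb P(V_{\mathcal C}>m),\qquad\mathbb P(\mathcal C\cap\ker X=\{0\})\le2\mathbb P(V_{\mathcal C}\le m).\tag{3}$$

### C. Our Contributions

Let $V_g$ and $d_g$ be the intrinsic volume variable and statistical dimension of the $g$th error cone. Define the *effective sample size*
$$N=\sum_{g=1}^GN_g,\qquad N_g=\mathbb E(n_g-V_g)_+.$$

- The errors of (1) in the common parameter generate a cone of statistical dimension $(d_0-N)_++o(d_0)$ (Theorem 2).
- Exact recovery of $\beta_0^*$ has a sharp threshold at $N=d_0$ (Theorem 5). We need neither DASHIN nor a lower bound on any $n_g$.
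- If every group is safely above its own sample complexity, recovery of all parameters has a sharp threshold at $n=\sum_{g=0}^Gd_g$ (Corollary 6).
- For sparse groups below their sample complexity, we find the exact exponent in the trade-off between group size and number of groups (Theorem 8).

The general bounds are non-asymptotic. For a dense common parameter, they are sharp when the group sizes and $\log G$ are $o(p^{1/14})$.

Section II sets up the geometry. Section III computes the dimension of the cone of errors, and Section IV proves the recovery threshold. Section V treats sparse groups.

## II. The Data Shared Estimator

As in [1], the *error cones* are
$$\mathcal C_g=\operatorname{Cone}\{\delta:f_g(\beta_g^*+\delta)\le f_g(\beta_g^*)\}.$$
We assume $\mathcal C_0\neq\{0\}$. We say that $\beta_g^*$ is *recovered* if every minimizer of (1) has $\hat\beta_g=\beta_g^*$. Define the *ambiguity cone*
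$$\mathcal L=\{u\in\mathcal C_0:\ X_gu\in-X_g\mathcal C_g\ \text{ for all }g\in[G]\}.$$

**Proposition 1.** *The errors $\hat\beta_0-\beta_0^*$ of the minimizers of (1) generate $\mathcal L$. In particular, $\beta_0^*$ is recovered if and only if $\mathcal L=\{0\}$.*

*Proof.* The minimum in (1) is zero. Thus the errors $\delta_g\in\mathcal C_g$ of a minimizer satisfy $X_g(\delta_0+\delta_g)=0$ for all $g\in[G]$. Conversely, given such vectors, convexity makes $\beta^*+t\delta$ feasible for small $t>0$, and its loss is zero. ∎

**Definition 1 (Random signs and positions).** The cone $\mathcal C_0$ is deterministic. For $g\in[G]$, we have $\mathcal C_g=Q_g\mathcal D_g$, where $\mathcal D_g$ is a deterministic convex cone and $Q_g$ is a uniformly random signed permutation matrix. The designs $X_g$ are Gaussian, and all the $Q_g$ and $X_g$ are independent.

We assume this model throughout. Some diversity between groups is necessary. If $\mathcal C_0=\mathbb R^p$ and the individual cones coincide, then $\mathcal L\supseteq-\mathcal C_1$ at every sample size.

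**Definition 2 (Coherence and scale).** The *coherence* of the common cone is
$$\xi=\frac{1+\|\mathbb E\,\Pi_{\mathcal C_0}b\|_\infty}{\sqrt{d_0}}.$$
We fix any number $M\ge\max\{n_1,\dots,n_G,\log(3Gp)\}$.

Our failure probabilities are $Ce^{-M}$, so the proofs may assume that $M$ exceeds any given absolute constant.

**Example 1 ($l_1$-norm).** Let $f_g=\|\cdot\|_1$ for $g\in[G]$, and let the $\beta_g^*$ have independent uniform supports of given sizes and independent symmetric signs. This is the simulation model of [1]. It satisfies Definition 1, since an $l_1$ error cone depends only on the signed support.

If $\beta_0^*$ is unconstrained, then $d_0=p$ and $\xi=p^{-1/2}$. Suppose instead that $\beta_0^*$ is $s_0$-sparse and $f_0=\|\cdot\|_1$. By symmetry, $\mathbb E\Pi_{\mathcal C_0}b$ vanishes off the support and has entries of equal magnitude on it. These are at most $\sqrt{d_0/s_0}$, and $d_0\ge s_0/2$. Hence $\xi\le3/\sqrt{s_0}$.

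**Remark 1.** DASHIN requires $-\mathcal C_0\cap\mathcal C_g=\{0\}$ for some $g$. This fails for an unconstrained common parameter, as [1] notes. It also fails in the sparse case. If $i\ne j$ belong to the supports of $\beta_0^*$ and $\beta_g^*$ respectively, then $\operatorname{sgn}(\beta_{0i}^*)e_i-\operatorname{sgn}(\beta_{gj}^*)e_j$ lies in the intersection.

## III. Dimension of the Ambiguity Cone

Each group removes, on average, $N_g$ dimensions of ambiguity.

**Theorem 2.** *With probability at least $1-Ce^{-M}$,*
$$\left|d(\mathcal L)-(d_0-N)_+\right|\le CM\xi^{2/7}d_0.$$

### A. Proof of Theorem 2

We project a Gaussian vector onto the ambiguity cone and add groups one at a time. Lemma 3 expresses each decrease of its squared length as a squared distance. Lemma 4 shows that this distance has mean close to $N_g$ if the projection has no large coordinates. We then control the large coordinates by comparison with a projection confined to a cube.

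For a closed convex set $\mathcal P\ni0$, put
$$\psi_{\mathcal P}(x)=\max_{v\in\mathcal P}\left(2\langle x,v\rangle-\|v\|^2\right).$$
This function is convex, with gradient $2\Pi_{\mathcal P}x$. For a cone it equals $\|\Pi_{\mathcal P}x\|^2$. We also use the following chi-square bounds for $m\le M$:
$$\mathbb P(\chi_m^2>20M)\le e^{-3M},\qquad\mathbb E(\chi_m^2-20M)_+\le e^{-3M}.\tag{4}$$

#### 1) The Decrease Caused by One Group

The next lemma is uniform in $\mathcal K$, so $\mathcal K$ may depend on the design.

**Lemma 3.** *Let $\mathcal P\ni0$ be closed and convex, and let $u=\Pi_{\mathcal P}b$. Let $X$ be an independent Gaussian $m\times p$ matrix with $m\le M$, and let $0<\theta\le c$. With probability at least $1-Ce^{-3M}$, either $\theta\|u\|<M$ or the following holds for every closed convex cone $\mathcal K\subseteq\mathbb R^m$. The quantities*
$$\Delta=\psi_{\mathcal P}(b)-\psi_{\mathcal P\cap X^{-1}\mathcal K}(b),\qquad Y=\operatorname{dist}^2(Xu/\|u\|,\mathcal K)$$
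*satisfy $Y\le20M$ and $\Delta\le(1+C\theta)Y+e^{-3M}$. If $\mathcal P$ is a cone, then also $\Delta\ge(1-C\theta)Y-e^{-3M}$.*

*Proof.* Let $F$ be a 1-Lipschitz gradient of a convex function, with $F(0)=0$. Then $\|F(x)\|^2\le\langle x,F(x)\rangle$, and $0\preceq\nabla F\preceq I$ almost everywhere. For $|\tau|\le1/2$, the map $x\mapsto x+\tau F(x)$ is a bi-Lipschitz bijection. A change of variables gives
$$\mathbb E\left[\det(I+\tau\nabla F(h))\,e^{-\tau\langle h,F(h)\rangle-\tau^2\|F(h)\|^2/2}\right]=1.$$
The logarithm of the determinant is at least $(\tau-\tau^2)\operatorname{div}F(h)$. Apply Markov's inequality with $\tau=\pm\theta$. For any $\ell>0$, with probability at least $1-2e^{-\ell}$,
$$|\langle h,F(h)\rangle-\operatorname{div}F(h)|\le\theta\left(\langle h,F(h)\rangle+\operatorname{div}F(h)\right)+\ell/\theta.\tag{5}$$

Write $\Pi=\Pi_{\mathcal P}$. Fix $t\in(0,\theta]$ and a unit vector $a\in\mathbb R^m$, and put
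$$h=-X^Ta,\qquad x=b+th,\qquad\phi(t,a)=\langle h,\Pi x-u\rangle,\qquad q=\phi(t,a)/t.$$
We use (5) twice. First, conditionally on $b$, apply it to $h\mapsto(\Pi(b+th)-u)/t$. Second, with $\omega=\sqrt{1+t^2}$, apply it to $y\mapsto\Pi(\omega y)/\omega$ at the Gaussian vector $x/\omega$. Both divergences equal $(\operatorname{div}\Pi)(x)$. Hence, with probability at least $1-4e^{-\ell}$,
$$q=(1+O(\theta))\langle x,\Pi x\rangle+O(\ell/\theta).$$

Since $\|\Pi x-u\|^2\le t^2q$, we have $\|\Pi x\|^2=\|u\|^2+O(\theta\|u\|^2+\theta q)$. Also $\langle x,\Pi x\rangle\ge\|\Pi x\|^2$, with equality for a cone. Take $\ell=C_1M^2$ and suppose $\theta\|u\|\ge M$. Then $\ell/\theta=O(\theta\|u\|^2)$. It follows that $q\ge(1-C\theta)\|u\|^2$, and for a cone that $q\le(1+C\theta)\|u\|^2$.

By Markov's inequality, $\|X\|^2$ and $\|b\|^2$ are at most $e^{5M}$, except with probability $2e^{-3M}$. The function $\phi$ is $3\|X\|^2$-Lipschitz in $(t,a)$. A net of mesh $e^{-12M}$ has at most $e^{CM^2}$ points. For large $C_1$, a union bound therefore gives
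$$\phi(t,a)\ge(1-C\theta)t\|u\|^2-e^{-6M}\tag{6}$$
for all $t\in[0,\theta]$ and all unit $a$. For a cone, it also gives the matching upper bound. By (4), we may further assume $\|Xu\|^2\le20M\|u\|^2$, so that $Y\le20M$.

If $\mathcal K=\mathbb R^m$, then $\Delta=Y=0$. Otherwise, dualize the constraint $Xv\in\mathcal K$. There is no duality gap because the objective is strongly concave, so
$$\psi_{\mathcal P\cap X^{-1}\mathcal K}(b)=\inf_{y\in\mathcal K^\circ}\psi_{\mathcal P}(b-X^Ty).$$
Consequently,
$$\Delta=\sup_{a\in\mathcal K^\circ,\ \|a\|=1,\ t\ge0}\left(2t\langle a,Xu\rangle-2\int_0^t\phi(t',a)\,dt'\right).$$
The objective is concave in $t$. By (6) and $\theta\|u\|\ge M$, its derivative is negative at $t=\theta$. We may thus restrict to $t\le\theta$.

Finally, the maximum of $\langle a,Xu\rangle_+$ over unit $a\in\mathcal K^\circ$ is $\|u\|\sqrt Y$. Inserting (6) and maximizing the quadratic gives the upper bound on $\Delta$. For a cone, taking $t=\sqrt Y/\|u\|\le\theta$ gives the lower bound. ∎

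#### 2) The Mean of the Decrease

Let $\mathcal K_g$ be the closure of $-X_g\mathcal C_g$, and define
$$\rho_g(u)=\left(\mathbb E\operatorname{dist}^2(X_gu,\mathcal K_g)\right)^{1/2}.$$
This function is convex, homogeneous, and invariant under changes of coordinate signs. Hence *setting coordinates of $u$ to zero cannot increase $\rho_g(u)$*.

Since $N_g$ may be very small, we need to estimate $\rho_g$ with small relative error.

**Lemma 4.** *If $\|u\|=1$, $\|u\|_\infty\le\eta$ and $M^3\eta\le c$, then*
$$|\rho_g(u)^2-N_g|\le CM^3\eta N_g+Ce^{-3M}.$$

*Proof.* Put $m=n_g$, $\mathcal D=\mathcal D_g$, $X=X_gQ_g$ and $v=-Q_g^Tu$. Then $X$ is Gaussian and independent of $v$, and
$$\rho_g(u)^2=\mathbb E\operatorname{dist}^2(Xv,X\mathcal D).$$
We prove the estimate conditionally on the permutation, so that $v$ has fixed magnitudes and independent signs. By inner approximation, we may assume that $\mathcal D$ is polyhedral.

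*Decomposition over faces.* Fix $v$. Consider a face $\mathcal F$ with span $\mathcal U$ and $k=m-\dim\mathcal U\ge1$. Write $v_{\mathcal U}=\Pi_{\mathcal U}v$ and $\sigma=\|v-v_{\mathcal U}\|$. Let $y_{\mathcal F}$ minimize $\|X(v-y)\|$ over $y\in\mathcal U$, with residual $r_{\mathcal F}=X(v-y_{\mathcal F})$. The event
$$\Omega_{\mathcal F}=\{y_{\mathcal F}\in\operatorname{ri}\mathcal F,\ X^Tr_{\mathcal F}\in\mathcal D^\circ\}$$
is the optimality condition for a minimizer over $\mathcal D$ to lie in $\operatorname{ri}\mathcal F$. Almost surely,
$$\operatorname{dist}^2(Xv,X\mathcal D)=\sum_{\dim\mathcal F<m}\|r_{\mathcal F}\|^2\mathbf 1_{\Omega_{\mathcal F}},\tag{7}$$
and at most one term is nonzero.

To see this, suppose the distance is positive. The residual is orthogonal to the image of any face containing a minimizer in its relative interior. Almost surely, such a face has dimension less than $m$, and $X$ is injective on its span. Applying this to the midpoint of two minimizers shows that the minimizer is unique.

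Since $\|r_{\mathcal F}\|\le\sigma\|X\|$, the faces with $\sigma<e^{-3M}$ together contribute at most $mp\,e^{-6M}\le e^{-3M}$ to the mean of (7).

*The contribution of one face.* Suppose $\sigma>0$. Given $X|_{\mathcal U}$, split $X|_{\mathcal U^\perp}$ into its components in $X\mathcal U$ and in the $k$-dimensional orthogonal complement. The first determines $y_{\mathcal F}$. The second is a Gaussian matrix $H$ with $k$ rows, which determines $\|r_{\mathcal F}\|$ and $X^Tr_{\mathcal F}$. So this pair is independent of $y_{\mathcal F}$.

The vector $(y_{\mathcal F}-v_{\mathcal U})/\sigma$ is the least squares coefficient of Gaussian noise on an independent Gaussian design. It has the multivariate $t$ density on $\mathcal U$, proportional to $(1+\|y\|^2)^{-(m+1)/2}$. This density is rotation invariant. Comparing it with its translate by $v_{\mathcal U}/\sigma$ gives
$$\mathbb P(y_{\mathcal F}\in\operatorname{ri}\mathcal F)=\kappa_{\mathcal F}\,\mathbb P(h_{\mathcal U}\in\operatorname{ri}\mathcal F),$$
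where
$$|\log\kappa_{\mathcal F}|\le m\|v_{\mathcal U}\|/\sigma,\qquad\kappa_{\mathcal F}\le(2/\sigma^2)^m.\tag{8}$$
Here we used that $\log(1+\|y\|^2)$ is 1-Lipschitz, and that $1+\|y+y'\|^2\le2(1+\|y\|^2)(1+\|y'\|^2)$.

Next put $\hat v=(v-v_{\mathcal U})/\sigma$ and $\chi=\|H\hat v\|\sim\chi_k$. Then
$$\|r_{\mathcal F}\|=\sigma\chi,\qquad X^Tr_{\mathcal F}=\sigma\chi(\chi\hat v+h'),$$
where $h'$ is an independent Gaussian vector in $\mathcal U^\perp\cap\hat v^\perp$. The $\chi_k$ density multiplied by $t^2$ equals the standard normal density multiplied by $k\,t_+^{k+1}/\mathbb EZ_+^{k+1}$.

The event $\{h_{\mathcal U}\in\operatorname{ri}\mathcal F,\ h_{\mathcal U^\perp}\in\mathcal D^\circ\}$ is exactly $\{\Pi_{\mathcal D}h\in\operatorname{ri}\mathcal F\}$. With $z=h-\Pi_{\mathcal D}h$, we obtain
$$\mathbb E\|r_{\mathcal F}\|^2\mathbf 1_{\Omega_{\mathcal F}}=\sigma^{1-k}\kappa_{\mathcal F}\ \mathbb E\left[\mathbf 1\{\Pi_{\mathcal D}h\in\operatorname{ri}\mathcal F\}\,\frac{k\langle z,v\rangle_+^{k+1}}{\mathbb EZ_+^{k+1}}\right].$$

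*Averaging over signs.* Now let $\mathcal F$ be the face selected by $h$, and put $k=(m-\dim\mathcal F)_+$. Thus $\mathbb Ek=N_g$. Define
$$W=\frac{k\langle z,v\rangle_+^{k+1}}{\mathbb EZ_+^{k+1}},\qquad R=\sigma^{1-k}\kappa_{\mathcal F},$$
with $R=0$ if $k=0$ or $\sigma<e^{-3M}$. Summing over faces, the mean of (7) is $\mathbb E[RW]+O(e^{-3M})$.

By (8), $R\le e^{10M^2}$. Also $W\le2M(1+\|h\|)^{M+1}$, so $\mathbb EW^2\le e^{CM^2}$. Call an event *negligible* if its probability is at most $e^{-C_2M^2}$. For large $C_2$, Cauchy–Schwarz shows that such an event contributes at most $e^{-3M}$ to each of $\mathbb E[RW]$, $\mathbb EW$ and $\mathbb Ek$.

Given $h$ with $k\ge1$, apply Hoeffding's inequality on a $1/2$-net of the unit sphere of $\mathcal U$. This gives $\|v_{\mathcal U}\|\le CM\eta$ outside a negligible event. In that case (8) gives $R=1+O(M^2\eta)$. It remains to estimate $\mathbb EW$.

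Outside a negligible event, $k\ge1$ implies
$$\|\Pi_{\mathcal D}h\|\le CM,\qquad\|h\|_\infty\le CM,\qquad\Big(\sum_iv_i^2h_i^2\Big)^{1/2}=1+O(M\eta).$$
The first bound holds because, given the face, $\|\Pi_{\mathcal D}h\|^2$ is chi-square with fewer than $M$ degrees of freedom. The other two follow from Gaussian concentration. Thus the vector with entries $|v_i|z_i$ has length $1+O(M\eta)$ and entries $O(M\eta)$.

We finish with a moment estimate. Let $S=\sum_i\zeta_ix_i$, where the $\zeta_i$ are independent signs, $\|x\|=1$ and $\|x\|_\infty\le\alpha$. For integers $j\ge1$ with $j^2\alpha\le c$,
$$\mathbb E|S|^j=(1+O(j^2\alpha))\,\mathbb E|Z|^j.\tag{9}$$
For $j=1$, this follows from the Berry–Esseen bound in Wasserstein distance. For $j=2$, it is exact. For $j\ge3$, choose an index $i$ with probability $x_i^2$, and form $S^*$ by replacing $\zeta_i$ with a uniform variable on $[-1,1]$. The zero bias identity $\mathbb E[Sf(S)]=\mathbb Ef'(S^*)$ gives $\mathbb E|S|^j=(j-1)\mathbb E|S^*|^{j-2}$. Since $|S^*-S|\le2\alpha$ and $\mathbb E|S|\ge c$, Minkowski's inequality yields
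$$\mathbb E|S|^j=(1+O(j\alpha))(j-1)\mathbb E|S|^{j-2}.$$
Induction proves (9).

Apply (9) with $j=k+1$ and $\alpha=O(M\eta)$. By symmetry, $\mathbb E[W\mid h]=(1+O(M^3\eta))k$ outside a negligible event. Taking expectations proves the lemma. ∎

#### 3) Completing the Proof of Theorem 2

Put $\lambda=C_0M\xi^{2/7}$, where $C_0$ is a large constant. The theorem is trivial if $\lambda>1/2$. The argument below needs only $\lambda\le1$, which implies $d_0\ge\xi^{-2}\ge M^7$. Set
$$T=3\xi\sqrt{Md_0},\qquad\eta=\frac{8T}{\sqrt{\lambda d_0}},\qquad\theta=M^3\eta=24C_0^{-7/2}\lambda^3.$$
Note that $\theta\sqrt{\lambda d_0/8}\ge M$.

We first work with the closed cones
$$\mathcal L_t=\{u\in\overline{\mathcal C_0}:X_gu\in\mathcal K_g\text{ for }g\le t\}.$$
Take $b$ independent of the data. Let $u_t$ and $u_t'$ be its projections onto $\mathcal L_t$ and $\mathcal L_t\cap[-T,T]^p$. Let $D_t=\|u_t\|^2$ and $D_t'$ be the corresponding values of $\psi(b)$. Strong concavity gives
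$$\Gamma_t:=D_t-D_t'\ge\|u_t-u_t'\|^2.$$
Each coordinate of $u_0$, and also its norm, is a 1-Lipschitz function of $b$. So with probability at least $1-Ce^{-M}$, we have $\Gamma_0=0$ and $|D_0-d_0|\le C\sqrt{Md_0}\le C\theta d_0$.

Call a time $t$ *good* if $D_t\ge\lambda d_0/2$ and $\Gamma_t\le\lambda d_0/8$. At a good time, $\|u_t'\|^2\ge\lambda d_0/8$.

Let $\tilde u_t$ be obtained from $u_t$ by zeroing the coordinates larger than $4T$ in magnitude. Each such coordinate differs from that of $u_t'$ by at least three quarters of its magnitude. At a good time, therefore,
$$\|\tilde u_t\|^2\ge D_t-2\Gamma_t\ge\lambda d_0/4.$$
After normalization, both $u_t'$ and $\tilde u_t$ have entries at most $\eta$.

If $g-1$ is good, put
$$Y_g=\min\left\{20M,\ \operatorname{dist}^2(X_gu_{g-1}/\|u_{g-1}\|,\mathcal K_g)\right\},$$
and define $Y_g'$ in the same way from $u_{g-1}'$. Otherwise set both to zero. Let $\mathbb E_{g-1}$ denote expectation given $b$ and the first $g-1$ groups. If $g-1$ is good, then Lemma 4, (4) and $\rho_g(u_{g-1})\ge\rho_g(\tilde u_{g-1})$ give
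$$\mathbb E_{g-1}Y_g'\le(1+C\theta)N_g+Ce^{-3M},$$
$$\mathbb E_{g-1}Y_g\ge\left(1-C\theta-\frac{2\Gamma_{g-1}}{D_{g-1}}\right)N_g-Ce^{-3M}.$$

For $y\in[0,1]$ and $|\tau|\le1$, we have $e^{\tau y}\le1+(\tau+\tau^2)y$. Apply the maximal inequality to the resulting exponential supermartingales, with $\tau=\pm\theta$. With probability at least $1-2e^{-M}$, for all $t$,
$$\Big|\sum_{g\le t}(Y_g-\mathbb E_{g-1}Y_g)\Big|\le\theta\sum_{g\le t}\mathbb E_{g-1}Y_g+20M^2/\theta.$$
The same holds for $Y_g'$, and $M^2/\theta\le\theta d_0$.

The cone $\mathcal L_{g-1}$ is independent of $(b,X_g)$. We can therefore apply Lemma 3 to both projections at every step, with total failure probability at most $CGe^{-3M}$.

Put $r_t=d_0-\sum_{g\le t}N_g$, and let $t^*$ be the last $t\le G$ with $r_t\ge\lambda d_0$. Combining the preceding estimates gives the following, with probability at least $1-Ce^{-M}$. Whenever $t\le t^*$ and all earlier times are good,
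$$D_t'\ge r_t-A,\qquad D_t\le r_t+A+2\sum_{g\le t}\frac{N_g\Gamma_{g-1}}{D_{g-1}},\tag{10}$$
where $A=C\theta d_0$ and $C$ does not depend on $C_0$.

Choose $C_0$ so that $A\le\lambda^3d_0/64$. Since $D_{g-1}\ge D_{g-1}'\ge r_{g-1}-A$, the discrete Grönwall inequality gives
$$\Gamma_t\le2A+2\sum_{g\le t}\frac{N_g\Gamma_{g-1}}{r_{g-1}-A}\le2A\prod_{g\le t}\left(\frac{r_{g-1}-A}{r_g-A}\right)^2\le\frac{8A}{\lambda^2}\le\frac{\lambda d_0}{8}.\tag{11}$$
Also $D_t\ge r_t-A\ge\lambda d_0/2$. Thus $t$ is good. By induction, every $t\le t^*$ is good, and (10) and (11) give $|D_{t^*}-r_{t^*}|\le\lambda d_0$.

If $t^*=G$, then $r_{t^*}=d_0-N$. Otherwise $r_{t^*}<\lambda d_0+M\le2\lambda d_0$, so both $D_G$ and $(d_0-N)_+$ lie in $[0,3\lambda d_0]$. In either case,
$$|D_G-(d_0-N)_+|\le3\lambda d_0.$$
Since $b$ is independent of $\mathcal L_G$, Gaussian concentration gives $|D_G-d(\mathcal L_G)|\le C\sqrt{Md_0}\le\lambda d_0$, except with probability $2e^{-M}$. This proves the estimate for $\mathcal L_G$.

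The upper bound for $\mathcal L$ follows from $\mathcal L\subseteq\mathcal L_G$. For the lower bound, apply the estimate to inner polyhedral approximations of $\mathcal C_0$ and the $\mathcal D_g$. Their linear images are closed, so the resulting cone $\mathcal L_G$ is contained in $\mathcal L$. Their parameters $d_0$, $\xi$ and $N$ can be made arbitrarily close to the original ones. ∎

## IV. Sample Complexity of the Common Parameter

We now pass from the size of the ambiguity to exact recovery. This is our main result.

**Theorem 5.** *There is an absolute constant $C_*$ such that, if $\epsilon=C_*M^2\xi^{2/7}\le1$, the following hold with probability at least $1-Ce^{-M}$.*

1. *If $N\ge(1+\epsilon)d_0$, then $\beta_0^*$ is recovered.*
2. *If $N\le(1-\epsilon)d_0$, then $\beta_0^*$ is not recovered.*

**Corollary 6.** *Let $\ell=\log(3Gp)$. Suppose that $\epsilon\le1$ and $n_g\ge d_g+C(\sqrt{d_g\ell}+\ell)$ for every $g\in[G]$. With probability at least $1-C/(Gp)$, all parameters are recovered if*
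$$n\ge\sum_{g=0}^Gd_g+\epsilon d_0,$$
*and the common parameter is not recovered if $n\le\sum_{g=0}^Gd_g-\epsilon d_0-1$.*

*Proof.* By (2), $\mathbb P(V_g>n_g)\le e^{-3\ell}$. Hence
$$N-\sum_{g=1}^G(n_g-d_g)=\sum_{g=1}^G\mathbb E(V_g-n_g)_+\in[0,1].$$
Theorem 5 now decides recovery of $\beta_0^*$. Once it is recovered, (3) and a union bound give recovery of every $\beta_g^*$. ∎

**Example 2 ($l_1$-norm).** In Example 1, $\epsilon\to0$ if $M=o(p^{1/14})$ for a dense common parameter, or if $M=o(s_0^{1/14})$ for a sparse one. For equal groups as in Corollary 6, the threshold per group is
$$d_1+(1+o(1))\,d_0/G.$$
The error is small compared with $d_0/G$, even when $d_1$ is the dominant term. This gives an asymptotic explanation for the recovery of a dense common parameter observed in [1].

**Remark 2.** The $(m+1)$st sample of group $g$ increases $N$ by exactly $\mathbb P(V_g\le m)$, so later samples are worth more than earlier ones. Among groups with the same structure and a fixed total $n$, the balanced allocation therefore *minimizes* $N$. In contrast, the bounds of [1], which cover all parameters together, favor balanced groups.

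### A. Proof of Theorem 5

Part 2 follows from Theorem 2 once $C_*$ is large. For part 1, we use most groups to make the ambiguity small, and the remaining groups to remove it.

**Lemma 7.** *Suppose $M^6\le cp$. Let $\mathcal S$ be a fixed closed convex cone, and let $\mathcal I\subseteq[G]$ satisfy*
$$\sum_{g\in\mathcal I}N_g\ge C_3M\left(d(\mathcal S)+M^2\right)$$
*for a large constant $C_3$. With probability at least $1-Ce^{-M}$, no nonzero $u\in\mathcal S$ has $X_gu\in\mathcal K_g$ for all $g\in\mathcal I$.*

*Proof.* The matrix $\tilde X_g=X_gQ_g$ is Gaussian, is independent of $Q_g$, and determines $\mathcal K_g$. Call $g$ *active* if $\mathcal K_g\ne\mathbb R^{n_g}$. Apply Lemma 4 to $p^{-1/2}(1,\dots,1)$ and use (4). This gives
$$N_g\le CM\,\mathbb P(g\text{ is active})+Ce^{-3M}.$$
By Chernoff's bound, the number $J$ of active groups in $\mathcal I$ is at least $cC_3(d(\mathcal S)+M^2)$, except with probability $e^{-M}$.

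For each active $g$, choose a unit vector $a_g\in\mathcal K_g^\circ$ as a measurable function of $\tilde X_g$. Put $z_g=Q_g\tilde X_g^Ta_g$. Then $X_gu\in\mathcal K_g$ implies $\langle z_g,u\rangle\le0$.

Except with probability $Ce^{-M}$, all these vectors satisfy
$$\|z_g\|\le2\sqrt p,\qquad\|z_g\|_\infty^2\le20M,\qquad\|z_g\|_1\ge p/2.$$
The first two bounds follow from the operator norm and column norms of $\tilde X_g$. The third follows from Gaussian concentration and Gordon's bound
$$\mathbb E\min_{\|a\|=1}\|\tilde X_g^Ta\|_1\ge p\sqrt{2/\pi}-\sqrt{pn_g}.$$

Condition on matrices $\tilde X_g$ with these properties. The $z_g$ are now independent random signed permutations of fixed vectors. For every unit $u$, we have $\mathbb E\langle z_g,u\rangle^2\le4$. The Khintchine and Jensen inequalities give
$$\mathbb E|\langle z_g,u\rangle|\ge c\,\mathbb E\Big(\sum_iz_{gi}^2u_i^2\Big)^{1/2}\ge c\|z_g\|_1/p\ge c/2.$$
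Let $\varphi(t)=\min(t_+,1)$. By symmetry and the Paley–Zygmund inequality, $\mathbb E\varphi(\langle z_g,u\rangle)\ge c$.

Symmetrization, contraction and bounded differences now show that, with probability at least $1-e^{-M}$,
$$\inf_u\sum_g\varphi(\langle z_g,u\rangle)\ge cJ-2\,\mathbb E\sup_u\Big\langle\sum_gz_g,u\Big\rangle-\sqrt{JM}.\tag{12}$$
Here $u$ ranges over unit vectors in $\mathcal S$, and $g$ over active groups in $\mathcal I$.

Given the permutations, the entries $z_{gi}$ have independent signs. Compare these signs with Gaussians and apply the Sudakov–Fernique inequality. The expectation in (12) is then at most
$$C\sqrt{d(\mathcal S)}\,\Big(\mathbb E\max_i\sum_gz_{gi}^2\Big)^{1/2}.$$
For each $i$, the summands are independent, have mean at most 4, and are bounded by $20M$. Bernstein's inequality bounds the expected maximum by $C(J+M^2)\le CJ$. Thus (12) is at least $cJ-C\sqrt{J(d(\mathcal S)+M)}$, which is positive for large $C_3$. So every nonzero $u\in\mathcal S$ has $\langle z_g,u\rangle>0$ for some $g$. ∎

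Now suppose $N\ge(1+\epsilon)d_0$. The condition $\epsilon\le1$ gives $p\ge d_0\ge C_*^7M^{14}$. Let $t$ be the first index with $\sum_{g\le t}N_g\ge d_0$, and let $\mathcal S$ be the closure of the ambiguity cone of the first $t$ groups. Theorem 2 gives $d(\mathcal S)\le CM\xi^{2/7}d_0$, except with probability $Ce^{-M}$.

The remaining groups are independent of $\mathcal S$. For large $C_*$,
$$\sum_{g>t}N_g\ge\epsilon d_0-M\ge C_3M\left(d(\mathcal S)+M^2\right),$$
where we used $\xi^{2/7}d_0\ge d_0^{6/7}\ge M$. Lemma 7 gives $\mathcal L=\{0\}$, and Proposition 1 completes the proof. ∎

## V. Sparse Groups Below Their Sample Complexity

When $s=o(p)$, $l_1$ recovery of a single $s$-sparse vector needs about $2s\log(p/s)$ samples [15]. We now give each group only a fraction of that number.

**Theorem 8.** *Let the individual parameters be $s$-sparse as in Example 1, and let every group have $m$ samples. Put $\Lambda=s\log(p/s)$. Suppose that*
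$$p/s\to\infty,\qquad\frac m{2\Lambda}\to a\in(0,1),\qquad\Lambda^7\xi\to0.$$
*Then*
$$G^*:=\frac{d_0}{\mathbb E(m-V_1)_+}=d_0\,(p/s)^{s(1-a+a\log a+o(1))}.$$
*For every fixed $\gamma\in(0,1)$, the probability of recovering $\beta_0^*$ tends to one if $G\ge(1+\gamma)G^*$, and to zero if $G\le(1-\gamma)G^*$. In both cases, the expected fraction of recovered individual parameters tends to zero.*

**Example 3 ($l_1$-norm).** Let $\beta_0^*$ be dense, let $s=1$, and give each group $m\sim\log p$ samples, half of what it needs. The threshold is $p^{(3-\log2)/2+o(1)}$ groups, an exponent of about $1.153$.

**Remark 3.** The threshold cannot be expressed through Gaussian widths or statistical dimensions alone. Replace each $l_1$ cone by a subspace of dimension $\lceil d_1\rceil>m$. Then $X_g\mathcal C_g=\mathbb R^m$ almost surely, and no number of groups suffices.

### A. Proof of Theorem 8

Let $\mathcal D$ be the $l_1$ error cone at an $s$-sparse vector $\beta$, and put $V=V_{\mathcal D}$. We first show that, for fixed $x\in(0,1)$,
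$$\Lambda^{-1}\log\mathbb E\,x^V\longrightarrow x^2-1.\tag{13}$$

By (2), the upper bound follows from the standard estimate $d(\mathcal D)\ge(2-o(1))\Lambda$. To verify it, fix an integer $K$ and choose $Ks$ disjoint blocks of $\lfloor(p-s)/(Ks)\rfloor$ coordinates outside the support. In each block, select the coordinate $i$ with largest $|h_i|$. The vector
$$v=-\operatorname{sgn}\beta+\frac1K\sum_{i\text{ selected}}\operatorname{sgn}(h_i)e_i$$
belongs to $\mathcal D$. It satisfies $\|v\|^2=s(1+1/K)$ and $\mathbb E\langle h,v\rangle=(1+o(1))s\sqrt{2\log(p/s)}$. Use $\|\Pi_{\mathcal D}h\|\ge\langle h,v\rangle/\|v\|$ and let $K\to\infty$.

For the lower bound in (13), put $t=\sqrt{2\log(p/s)}$. The polar cone contains $t$ times the subdifferential of $\|\cdot\|_1$ at $\beta$. Therefore
$$\|\Pi_{\mathcal D}h\|^2=\operatorname{dist}^2(h,\mathcal D^\circ)\le(Z-\sqrt{2\Lambda})^2+U,$$
where $Z=\langle h,\operatorname{sgn}\beta\rangle/\sqrt s$ is independent of
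$$U=\chi_{s-1}^2+\sum_{i:\beta_i=0}(|h_i|-t)_+^2.$$
We have $\mathbb EU\le s+pe^{-t^2/2}=2s$. The identity in (2), Jensen's inequality for $U$, and a Gaussian integral give
$$\mathbb E\,x^V\ge x\,e^{-s(x^{-2}-1)}e^{\Lambda(x^2-1)}.$$
Since $s=o(\Lambda)$, this proves (13).

Write $I(a)=1-a+a\log a$. Markov's inequality with $x=\sqrt a$ gives
$$\mathbb P(V\le m)\le e^{-(I(a)+o(1))\Lambda}.$$
For the reverse bound, fix $a'\in(0,a)$ and tilt the law of $V$ by $(a')^{V/2}$. Applying (13) on both sides of $\sqrt{a'}$ shows that $V/\Lambda\to2a'$ in probability under the tilted law. Undoing the tilt gives
$$\mathbb P(V\le m-1)\ge e^{-(I(a')+o(1))\Lambda}.$$
Let $a'\uparrow a$. Since $\mathbb P(V\le m-1)\le\mathbb E(m-V)_+\le m\mathbb P(V\le m)$, the formula for $G^*$ follows.

For $G\le2G^*$, we can take $M=C\Lambda$, because $d_0\le p$ and eventually $\log p\le\Lambda$. Then $\epsilon\to0$, and Theorem 5 gives the threshold. Adding groups only shrinks $\mathcal L$, so recovery persists for larger $G$.

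Finally, recovery of $\beta_g^*$ requires $\mathcal C_g\cap\ker X_g=\{0\}$. By (3), this has probability at most $2\mathbb P(V\le m)$, which tends to zero. ∎

## VI. Conclusion

For the data shared estimator, a group contributes $\mathbb E(n_g-V_g)_+$ samples to the common parameter, and these contributions add. A large group contributes its surplus over its own statistical dimension. A small group contributes through the lower tail of its intrinsic volumes, and enough such groups can determine the common parameter exactly.

The threshold is specific to estimator (1), whose constraints use the true values $f_g(\beta_g^*)$, and to noiseless Gaussian designs. We have not optimized the exponent $1/14$. Whether the law holds for a dense common parameter whenever the group sizes and $\log G$ are $o(p)$ remains open.
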